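\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\wH}{\omega^{\textnormal{H}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The Locality of a Code and of Its Dual]{The Trade-Off Between the Locality of a Code and of Its Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

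\begin{abstract}
We study how large the locality of one coordinate can be in a $q$-ary linear code of length $n$ and in its dual at the same time. If both localities are at least $2$, their sum is at most $(1-1/q)n+O(\log n)$, which is best possible up to the error term. For fixed $q$, the smaller one is at most $(\delta_q+o(1))n$ for an explicit constant $\delta_q$, with $\delta_2=1/2-1/\pi$. No smaller constant follows from the MacWilliams identities and non-negativity. For $q=2$ we determine the whole asymptotic trade-off that these constraints impose. The bounds hold for non-linear secret sharing schemes as well. In particular, for a fixed prime power $q$, the least threshold gap of a non-trivial scheme with $N$ shares from a $q$-ary alphabet is $N/q+O(\log N)$.
\end{abstract}

\maketitle

\section{Introduction}

The locality of a coordinate of a code is the number of other symbols that must be read to repair it~\cite{gopalan}. For a linear code, this number is determined by the lightest dual codeword that is non-zero in that coordinate. Gruica, Jany and Ravagnani~\cite{gjr} built on this fact. They refined the weight distribution by marking a coordinate, proved a MacWilliams-type identity for the refinement, and derived a linear programming (LP) bound for the dimension. Stronger LP bounds have appeared since; see~\cite{gjr2,lwx,kx}.

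The authors of~\cite{gjr} also point out that little is known about how the locality of a code is related to that of its dual. This paper addresses that question one coordinate at a time. Let $r$ and $r^\perp$ be the localities of a coordinate in a code of length $n$ and in its dual. Then $r+r^\perp\le n$, with equality for MDS codes, and the problem is to find what replaces this inequality over a small field. Bounds on the minimum distance do not apply, because both codes may have many light words that avoid the coordinate.

By Massey's construction~\cite{massey}, this is the linear case of a question in cryptography: how close can the privacy and reconstruction thresholds of a secret sharing scheme with small shares be? To our knowledge, the best general bounds are those of Cascudo, Cramer and Xing~\cite{ccx} and of Bogdanov, Guo and Komargodski~\cite{bgk}; see Theorem~\ref{thm:known}. For $r,r^\perp\ge 2$ they give $r+r^\perp\le(1-\frac{1}{2q-1})(n+1)$.

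Our first result replaces $2q-1$ by $q$, at the cost of a logarithmic term (Theorem~\ref{thm:sum}). The new constant is attained by codes. Our main result (Theorem~\ref{thm:main}) gives a stronger bound when $q$ is fixed and both localities grow linearly with $n$. For $q=2$ the bound is a curve given by elliptic integrals, and it lowers the estimate for $\min\{r,r^\perp\}/n$ from $1/3$ to $1/2-1/\pi=0.1816\ldots$. We also prove that the refined MacWilliams identities and non-negativity give nothing better: along the whole curve for $q=2$, on the diagonal for $q=3,4$, and on a segment around the diagonal for $q\ge5$. This optimality concerns the method. We do not claim that codes reach the curve. All the upper bounds hold for arbitrary secret sharing schemes with a one-bit secret, outside the trivial cases.

Some of the ingredients have close precedents. For linear schemes whose secret consists of $\ell$ symbols, a threshold gap of about $N/q$ was obtained in~\cite{cgr} as $\ell\to\infty$. The number $1/2-1/\pi$ is the half-rate point of Delsarte's LP for ordinary binary codes, which was evaluated by Salmon; see the account in~\cite{abcr}, and~\cite{ag,zc} for related bounds on classical and quantum codes. Our optimality proof adapts an idea from the recent work on sphere packing in~\cite{openai}, where a maximum principle is applied to the sign uncertainty problem of~\cite{cg}. The use of potentials to produce polynomials with positive coefficients follows Bergweiler and Eremenko~\cite{be}. Here we need a polynomial and its MacWilliams transform to be positive simultaneously.

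\section{Preliminaries}

The alphabet size $q\ge2$ is an integer, and it is a prime power whenever linear codes are involved. We write $\wH$ for the Hamming weight and $\log$ for the natural logarithm.

\begin{definition}
The \emph{locality of coordinate $j$} in a linear code $\mC\le\F_q^n$ is
$$r_j(\mC)=\min\{\wH(x)-1\mid x\in\mC^\perp,\ x_j\neq0\}.$$
We call $j$ \emph{proper} if both $r_j(\mC)$ and $r_j(\mC^\perp)$ are finite.
\end{definition}

By~\cite[Lemma~3.1]{gjr}, $r_j(\mC)$ is the least size of a recovery set for $j$.

\begin{notation}
A \emph{form} of degree $N$ is a real polynomial $G=\sum_{w=0}^N G_wX^{N-w}Y^w$. We write $G\succeq0$ if all $G_w\ge0$. Let $M$ be the linear involution
$$M(X,Y)=(X',Y')=\frac1{\sqrt q}\big(X+(q-1)Y,\;X-Y\big).$$
For any function $G$ of $(X,Y)$ we put $\widehat G=G\circ M$. The linear form $\ell=X+X'$ has positive coefficients and satisfies $\widehat\ell=\ell$. For forms of degree $N$ let
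$$\langle F,G\rangle=\sum_{w=0}^N\frac{F_wG_w}{\binom Nw(q-1)^w}.$$
\end{notation}

We have $\langle(xX+(q-1)yY)^N,G\rangle=G(x,y)$, and $M$ preserves the bilinear form $xX+(q-1)yY$. Since powers of linear forms span all forms,
\begin{equation}\label{eq:pars}
\langle\widehat F,\widehat G\rangle=\langle F,G\rangle .
\end{equation}

Fix $\mC\le\F_q^n$ and a coordinate $j$, and put $N=n-1$. Let $A_w$ and $B_w$ count the codewords that have weight $w$ outside $j$ and satisfy $x_j=0$ and $x_j=1$, respectively. Thus $(q-1)B_w$ is the number $W^j_{w+1}(\mC)$ of~\cite{gjr}. Define $A^\perp,B^\perp$ in the same way for $\mC^\perp$. We use the identity of~\cite[Theorem~3.6]{gjr} in the following split form; see~\cite{simonis} and~\cite[Remark~4.6]{gjr2}.

\begin{theorem}[Refined MacWilliams identities]\label{thm:mw}
We have
$$|\mC|\,A^\perp=q^{N/2}\big(\widehat A+(q-1)\widehat B\big),\qquad |\mC|\,B^\perp=q^{N/2}\big(\widehat A-\widehat B\big).$$
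\end{theorem}

We now recall the non-linear setting.

\begin{definition}
Let $0\le s<t\le N$. An \emph{$(s,t,N)_q$ scheme} is a pair of probability distributions $\mu_0,\mu_1$ on $\Z_q^N$ such that, on any $s$ coordinates, their marginals are equal, and on any $t$ coordinates, their marginals have disjoint supports. Its \emph{threshold gap} is $g=t-s$.
\end{definition}

A scheme with more than two secrets gives such a pair by selecting two of them.

\begin{theorem}[\cite{ccx,bgk}]\label{thm:known}
An $(s,t,N)_q$ scheme with $1\le s<t\le N-1$ satisfies $qg\ge N-s+1$ and $qg\ge t+1$. Hence $g\ge(N+2)/(2q-1)$.
\end{theorem}

Besides basic potential theory~\cite{ransford}, we need two positivity results.

\begin{theorem}[P\'olya; {\cite[Section~2.24]{hlp}}]\label{thm:polya}
If a form $G$ is positive on all non-zero vectors with $X,Y\ge0$, then $\ell^kG$ has positive coefficients for all large $k$.
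\end{theorem}

\begin{theorem}[De Angelis \cite{deangelis}; see also \cite{be}]\label{thm:da}
Let $f=\sum_{i=0}^Df_iz^i$ be a real polynomial with $f_0,f_1,f_{D-1},f_D>0$. If $|f(z)|<f(|z|)$ for all $z\in\CC\setminus[0,\infty)$, then $f^k$ has positive coefficients for all large $k$.
\end{theorem}

\section{A Duality Theory for a Single Coordinate}\label{sec:dual}

This section isolates the constraints that codes and schemes have in common, and gives two ways of exploiting them. The resulting bounds are stated in Section~\ref{sec:appl}.

\begin{definition}
An \emph{$(a,b,N)$ pair} consists of forms $A,B$ of degree $N$ with
\begin{enumerate}
\item $A_0>0$, $A\succeq0$, $B\succeq0$ and $\widehat A\pm\widehat B\succeq0$,
\item $B_w=0$ for $w<a$, and $(\widehat A-\widehat B)_w=0$ for $w<b$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pair}
A proper coordinate $j$ of $\mC\le\F_q^n$ gives an $(r_j(\mC^\perp),r_j(\mC),n-1)$ pair. An $(s,t,N)_q$ scheme gives an $(N-t+1,s+1,N)$ pair.
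\end{lemma}

\begin{proof}
The first claim follows from Theorem~\ref{thm:mw}, since $\widehat A+\widehat B$ is a convex combination of $\widehat A+(q-1)\widehat B$ and $\widehat A-\widehat B$.

For the second, let $(D^{ik})_w$ be the probability that independent samples from $\mu_i$ and $\mu_k$ are at distance $w$. Let $\widetilde\mu_i$ be the Fourier transform of $\mu_i$. Expanding in characters, coordinate by coordinate, gives
$$\big(\widehat{D^{ik}}\big)_w=q^{-N/2}\sum_{\wH(u)=w}\widetilde\mu_i(u)\,\overline{\widetilde\mu_k(u)}.$$
Put $A=D^{00}+D^{11}$ and $B=D^{01}+D^{10}$. Then
$$(\widehat A\pm\widehat B)_w=q^{-N/2}\sum_{\wH(u)=w}|\widetilde\mu_0(u)\pm\widetilde\mu_1(u)|^2.$$
Finally, $\widetilde\mu_0(u)=\widetilde\mu_1(u)$ for $\wH(u)\le s$, and the two supports are at distance at least $N-t+1$.
\end{proof}

The first estimate holds for all lengths and all alphabets.

\begin{proposition}\label{prop:finite}
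Suppose that an $(a,b,N)$ pair exists with $2\le a,b\le N$, and put $g=N+2-a-b$. Then $g\ge1$ and
$$N+2\le q\,(g+2\log_qg+4).$$
\end{proposition}

\begin{proof}
For $0\le s\le N$ put $m_s(G)=\sum_wG_w\binom sw/\binom Nw$. Applying~\eqref{eq:pars} to $X^{N-s}X'^s$ and $G$ gives
\begin{equation}\label{eq:mom}
m_s(G)=q^{s-N/2}\,m_{N-s}(\widehat G).
\end{equation}
If $G\succeq0$ and $G_w=0$ for $w<c$, then a termwise comparison gives
\begin{equation}\label{eq:grow}
(s+1)\,m_s(G)\le(s+1-c)\,m_{s+1}(G)\qquad(0\le s<N).
\end{equation}
Write $x_i=m_{a-1+i}(A)>0$, $y_i=m_{a-1+i}(B)\ge0$ and $v_i=x_i-y_i$. By~\eqref{eq:mom} we have $v_i\ge0$, and $v_i=0$ for $i\ge g$. Since $y_0=0$, it follows that $g\ge1$. The indices $-1\le i\le g+1$ are all available because $a,b\ge2$.

Apply~\eqref{eq:grow} to $A$, $\widehat A$, $B$ and $\widehat A-\widehat B$, and use~\eqref{eq:mom}. We obtain $x_i\le x_{i+1}\le qx_i$ for $-1\le i\le g$, and
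\begin{equation}\label{eq:step}
(a+i)y_i\le iy_{i+1},\qquad (b+k)v_{g-k}\le qk\,v_{g-k-1}\qquad(0\le i,k\le g).
\end{equation}
Since $y_{i+1}\le qx_i$ and $v_{g-k-1}\le x_{g-k}$, this implies
\begin{equation}\label{eq:ratio}
(a-(q-1)i)\,y_i\le qi\,v_i,\qquad (b-(q-1)k)\,v_{g-k}\le qk\,y_{g-k}.
\end{equation}
Taking $i=k=g$ shows that $a,b\le(q-1)g$. Hence $i_1=\lfloor\frac{a-1}{q-1}\rfloor$ and $k_1=\lfloor\frac{b-1}{q-1}\rfloor$ are at most $g-1$.

Let $i_0=g-k_1\ge1$, and suppose that $i_0\le i_1$. By~\eqref{eq:ratio} we have $v_{i_0}\le qg\,y_{i_0}$ and $y_{i_1}\le qg\,v_{i_1}$. In particular $y_{i_0}>0$. By~\eqref{eq:step} we have $y_{i+1}\ge qy_i$ and $v_{i+1}\le v_i$ for $i_0\le i<i_1$. Therefore
$$q^{i_1-i_0}y_{i_0}\le y_{i_1}\le qg\,v_{i_0}\le q^2g^2y_{i_0}.$$
So $i_1+k_1\le g+2+2\log_qg$, and this also holds if $i_0>i_1$. The result follows from $a+b\le(q-1)(i_1+k_1+2)$.
\end{proof}

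The second estimate turns a single form of fixed degree into LP certificates for all large lengths.

\begin{definition}
A non-zero form $e$ of degree $m\ge1$ is \emph{doubly positive} if $e\succeq0$ and $\widehat e\succeq0$. Its \emph{mean} is $\lambda(e)=\partial_Ye(1,1)/(m\,e(1,1))$. Let $\Lambda_q$ be the closure of the set of points $(\lambda(e),\lambda(\widehat e))$ with $e$ doubly positive.
\end{definition}

The set $\Lambda_q$ is symmetric. It is convex, because products of doubly positive forms are doubly positive. Taking $e=X$ shows that it contains $(0,1-1/q)$.

\begin{theorem}\label{thm:cert}
Fix $q$ and $\eps>0$. For all large $N$, every $(a,b,N)$ pair and every $(\alpha,\beta)\in\Lambda_q$ satisfy $a\le(\alpha+\eps)N$ or $b\le(\beta+\eps)N$.
\end{theorem}

\begin{proof}
Let $e$ be doubly positive of degree $m$, and let $\alpha>\lambda(e)$ and $\beta>\lambda(\widehat e)$. By compactness of $\Lambda_q$, it suffices to prove that $a\le\alpha N+O(1)$ or $b\le\beta N+O(1)$. Adding a small multiple of $\ell^m$, we may assume that $e$ and $\widehat e$ have positive coefficients. Put
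$$D_1=Y\partial_Ye-\alpha m\,e,\qquad D_2=Y\partial_Y\widehat e-\beta m\,\widehat e.$$
The function $Y\partial_Ye/e$ is non-decreasing in $Y/X\ge0$. So $D_1<0$ on the non-zero vectors with $0\le Y\le X$, and the same holds for $D_2$.

On the real line $\ell=1$, consider the segment $I=\{X,Y\ge0\}$ and its image $MI$. They meet in $\{0\le Y\le X\}$. Let $J_i=\{v\in I\mid D_i(v)\ge0\}$. Then $J_1$ is disjoint from $MI$, and $MJ_2$ is disjoint from $I$. By the Weierstrass theorem there are polynomials $P,Q$ on this line with
$$P>0\text{ on }I,\quad \widehat Q>0\text{ on }I,\quad P+2Q<0\text{ on }J_1,\quad \widehat P+\widehat Q<0\text{ on }J_2.$$
Indeed, take $P$ close to $1$ on $I$ and to $-3$ on $MJ_2$, and take $Q$ close to $1$ on $MI$ and to $-3$ on $J_1$.

At each point of $I$, some number $R>0$ satisfies $-(P+2Q)e-RD_1>0$: take $R$ small on $J_1$ and large elsewhere. This condition is open, and convex in $R$. A partition of unity and the Weierstrass theorem therefore give a polynomial solution. The same applies to the transformed side. So there are polynomials $R_1,R_2,S_1,S_2$, positive on $I$, with
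\begin{equation}\label{eq:dec}
-(P+2Q)\,e=S_1+R_1D_1,\qquad -(\widehat P+\widehat Q)\,\widehat e=S_2+R_2D_2.
\end{equation}
Homogenize with powers of $\ell$, so that $P,Q,R_i$ have degree $h$ and $S_i$ has degree $h+m$. By Theorem~\ref{thm:polya} there is $h_0$ such that $P,\widehat Q,R_i,S_i$ have positive coefficients for all $h\ge h_0$.

Write $N=km+h$ with $k\ge1$ and $h_0\le h<h_0+m$. Put $\Phi=e^kP$ and $F=e^kQ$. Then $\Phi\succeq0$, $\Phi_0>0$ and $\widehat F\succeq0$. Moreover $(e^{k-1}D_1)_w=(w/k-\alpha m)(e^k)_w$, which is non-negative for $w\ge\alpha N$, and similarly for $D_2$. Multiplying~\eqref{eq:dec} by $e^{k-1}$ and $\widehat e^{\,k-1}$, respectively, we get
$$(\Phi+2F)_w\le0\ \text{ for }w\ge\alpha N+h,\qquad(\widehat\Phi+\widehat F)_w\le0\ \text{ for }w\ge\beta N+h.$$
By~\eqref{eq:pars}, any $(a,b,N)$ pair satisfies
$$\langle\Phi,A\rangle+\langle\widehat F,\widehat A+\widehat B\rangle=\langle\Phi+2F,B\rangle+\langle\widehat\Phi+\widehat F,\widehat A-\widehat B\rangle .$$
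The left side is positive. If $a\ge\alpha N+h$ and $b\ge\beta N+h$, then the right side is at most zero, a contradiction.
\end{proof}

\section{Extremal Potentials}\label{sec:pot}

We now look for the best points of $\Lambda_q$. We describe the limits of $\frac1m\log|e|$ for optimal forms $e$, and show that such a limit yields both a bound and a proof of its optimality.

We view the projective line over $\CC$ as a sphere with two coordinates, $z=Y/X$ and $z'=Y'/X'$. Let $T=\{|z|=1\}$ and $T'=\{|z'|=1\}$. The circle $T'$ has equation $2\re z+(q-2)|z|^2=0$, so it lies in the closed left half-plane.

A \emph{potential} is a continuous real function $U$ on $\CC^2\setminus\{0\}$, invariant under conjugation, such that $U(cv)=U(v)+\log|c|$ for $c\in\CC^*$ and $u(z)=U(1,z)$ is subharmonic. We put $\widehat u(z')=\widehat U(1,z')$. Up to an additive constant, $U$ equals
$$U^\nu(v)=\int\log|\det(v,p)|\,d\nu(p)$$
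for a probability measure $\nu$ on the sphere, its \emph{Riesz measure}. Here points $p$ are represented by unit vectors. We call a function $V$ \emph{peaked} if $V(X,Y)\le V(|X|,|Y|)$ everywhere.

\begin{definition}
A potential $U$ is \emph{extremal} if:
\begin{enumerate}
\item[(E1)] $U$ and $\widehat U$ are peaked;
\item[(E2)] its Riesz measure is carried by the \emph{contact set}
$$\{z\in T\mid u(z)=u(1)\}\cup\{z\in T'\mid\widehat u(z')=\widehat u(1)\};$$
\item[(E3)] the contact set contains an arc of $T$ around $z=1$ and an arc of $T'$ around $z'=1$.
\end{enumerate}
Its \emph{slopes} $(\alpha,\beta)$ are the left derivatives of $u$ and $\widehat u$ at $1$.
\end{definition}

\subsection{From potentials to forms}

\begin{lemma}\label{lem:stab}
Let $g_m$ be conjugation-invariant functions on the sphere with values in $[-\infty,\infty)$ and $\limsup_m\sup g_m\le0$. Suppose that, on a fixed neighbourhood of $[0,\infty]$, they are harmonic and tend to $0$ uniformly. Then for each $\eps>0$ the function $g_m+\eps\log|\ell|$ is peaked for all large $m$.
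\end{lemma}

\begin{proof}
There is $c>0$ such that, for $x>0$ and $|\theta|\le\pi$,
$$\log\ell(1,x)-\log|\ell(1,xe^{i\theta})|\ge c\,\theta^2\min\{x,1/x\}.$$
Take a smaller neighbourhood that consists of a thin sector and two discs around $0$ and $\infty$. There the first two derivatives of $g_m$ tend to zero, in the coordinate $z$ or $1/z$. Since $g_m$ is even in $\theta$, we get $|g_m(xe^{i\theta})-g_m(x)|\le o(1)\,\theta^2\min\{x,1/x\}$ there. Outside this neighbourhood, $\theta^2\min\{x,1/x\}$ is bounded away from zero and $g_m(xe^{i\theta})-g_m(x)\le o(1)$.
\end{proof}

\begin{theorem}\label{thm:forms}
The slopes $(\alpha,\beta)$ of an extremal potential belong to $\Lambda_q$.
\end{theorem}

\begin{proof}
Let $\nu$ be the Riesz measure of $U$. Let $\nu_\eta$ and $\nu'_\eta$ be its restrictions to the arcs $|\arg z|<\eta$ of $T$ and $|\arg z'|<\eta$ of $T'$, for small $\eta>0$.

\emph{Removing the arcs.} Near $z=1$, the function $u$ is constant on $T$ and harmonic on both sides of it. By reflection, the jump of its radial derivative at $e^{i\theta}$ is an even analytic function of $\theta$. This jump is $2\pi$ times the density of $\nu$. By~(E1) it is largest at $\theta=0$, so it is non-increasing in $|\theta|$ near $0$. Hence $\nu_\eta$ is a positive mixture of uniform measures on arcs centred at $1$. On each circle $|z|=x$, the potential of such an arc is smallest at $z=x$. It follows that $V=U-U^{\nu_\eta}$ is peaked. Bounded density also shows that $U^{\nu_\eta}$ and $U^{\nu'_\eta}$ are continuous and tend to $0$ locally uniformly as $\eta\to0$.

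\emph{Contracting.} Fix $0<\eps<1$ and let $L=\mathrm{Id}+\eps M$. This matrix is invertible, has positive entries and commutes with $M$. It maps $[0,\infty]$ onto a compact subinterval of $(0,\infty)$. The function $V$ is the potential of a positive measure and is peaked. By the maximum principle on polydiscs, $V(x,y)$ is non-decreasing in $x,y\ge0$. So $V\circ L$ is peaked, by the triangle inequality.

\emph{Discretizing.} Let $\nu^*=\nu-\nu_\eta-\nu'_\eta$, and let $\sigma$ be its mass. Its support misses both $0<z<\infty$ and $0<z'<\infty$. Choose forms
$$p_m(v)=\prod_{i=1}^m\det(v,p_{m,i})\det(v,\overline{p_{m,i}})$$
with zeros in this support, whose normalized zero distributions tend weakly to $\nu^*/\sigma$. The forms $p_m\circ L$ and $\widehat p_m\circ L$ are positive on non-zero non-negative vectors. Consider the functions on the sphere
$$g_\eta=|\nu'_\eta|\log|\ell|-U^{\nu'_\eta}\circ L,\qquad h_m=\Big(\frac{\sigma}{2m}\log|p_m|-U^{\nu^*}\Big)\circ L,$$
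where $|\nu'_\eta|$ is the mass of $\nu'_\eta$. They satisfy the hypotheses of Lemma~\ref{lem:stab}, as $\eta\to0$ and as $m\to\infty$ with $\eta$ fixed, respectively. For $h_m$, the global upper bound follows from the principle of descent and the continuity of $U^{\nu^*}$. Up to a constant, $\frac\sigma{2m}\log|p_m\circ L|+3\eps\log|\ell|$ equals
$$V\circ L+(g_\eta+\eps\log|\ell|)+(h_m+\eps\log|\ell|)+(\eps-|\nu'_\eta|)\log|\ell|.$$
All four terms are peaked if $\eta$ is small and then $m$ is large.

Put $f_1=\ell^{\lceil6\eps m/\sigma\rceil}\,(p_m\circ L)$. We have shown that $|f_1(X,Y)|\le f_1(|X|,|Y|)$. The first and last coefficients of $f_1$ are positive, and this inequality forces their two neighbours to be non-negative. So $f=\ell f_1$ satisfies the hypotheses of Theorem~\ref{thm:da} after setting $X=1$. Since $L$ commutes with $M$ and $\widehat\ell=\ell$, the same argument applies to $\widehat f$. Hence a power $e$ of $f$ is doubly positive.

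\emph{The means.} We have $\lambda(e)=\partial_Y\log f(1,1)/\deg f$. The vector $L(1,1)=(1+\eps\sqrt q,1)$ has $0<z<1$, so it lies off the support of $\nu$. Letting $m\to\infty$ and then $\eta\to0$ gives
$$\lambda(e)\longrightarrow\frac{\partial_Y(U\circ L+3\eps\log\ell)(1,1)}{1+3\eps}.$$
This tends to $\alpha$ as $\eps\to0$. In the same way, $\lambda(\widehat e)\to\beta$.
\end{proof}

The next result goes in the opposite direction.

\begin{theorem}\label{thm:feas}
Let $(\alpha,\beta)$ be the slopes of an extremal potential, and let $0<\eps<\min\{\alpha,\beta\}$. For all large $n$ there is a doubly positive form $W$ of degree $n$ with $W_0=1$ such that
$$W_w=0\ \text{ for }0<w<(\alpha-\eps)n,\qquad\widehat W_w=0\ \text{ for }0<w<(\beta-\eps)n.$$
\end{theorem}

\begin{proof}
Any doubly positive form has $W_0=q^{-n/2}\widehat W(1,1)>0$, so the normalization is no restriction. Suppose that $W$ does not exist. By Gordan's theorem of the alternative and~\eqref{eq:pars}, there is a form $G$ of degree $n$ with $G_w>0$ outside the first range of indices and $\widehat G_w<0$ outside the second. Then $\sum_wG_w=q^{n/2}\widehat G_0<0$. Writing $\|G\|=\sum_w|G_w|$, we obtain
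\begin{equation}\label{eq:half}
\sum_{w<(\alpha-\eps)n}|G_w|>\tfrac12\|G\|.
\end{equation}
The same holds for $\widehat G$ and $\beta$. After scaling, and exchanging the two sides if necessary, we may assume that $\|G\|=e^{nu(1)}$ and $\|\widehat G\|\le e^{n\widehat u(1)}$.

The function $\frac1n\log|G|-U$ on the sphere is at most $0$ on the contact set, and it is subharmonic elsewhere by~(E2). So it is at most $0$ everywhere. By~(E1) and Cauchy's estimate, $|G_w|\le e^{nu(x)}x^{-w}$ for all $x>0$. Fix $x<1$ so close to $1$ that $u(x)-(\alpha-\eps)\log x<u(1)$. Then the left side of~\eqref{eq:half} is exponentially smaller than $\|G\|$, a contradiction.
\end{proof}

\subsection{Explicit potentials}

\begin{notation}\label{not:gamma}
Let
$$\delta_2=\frac12-\frac1\pi,\qquad\delta_3=\frac49-\frac1{\sqrt3\,\pi},\qquad\delta_4=1-\log2,$$
and $\tau_3=\tau_4=0$. For $q\ge5$, define $\rho\in(0,1)$ by $\rho+1/\rho=q-2$, and let
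$$\delta_q=\frac{1-\rho}{1+\rho}\Big(\frac12+2\sum_{m\ge1}\frac{\rho^{2m}}{1+\rho^m}\Big),\qquad\tau_q=\frac{1-\rho}{1+\rho}\cdot\frac{\log(q/4)}{2\log(1/\rho)}.$$
For $q\ge3$ put $\Gamma_q=\{(\delta_q-\tau,\delta_q+\tau)\mid|\tau|\le\tau_q\}$. Let $\Gamma_2$ consist of the points
\begin{equation}\label{eq:curve}
\bigg(\frac12-\frac\kappa\pi\int_0^{\pi/2}\!\frac{d\phi}{1+\sqrt{1-\kappa^2\sin^2\phi}},\ \ \frac12-\frac1\pi\int_0^{\pi/2}\!\sqrt{1-\kappa^2\sin^2\phi}\,d\phi\bigg)
\end{equation}
for $0<\kappa\le1$, together with their reflections in the diagonal.
\end{notation}

The curve $\Gamma_2$ runs from $(1/2,0)$ to $(0,1/2)$ through $(\delta_2,\delta_2)$. As $q\to\infty$ we have $\delta_q=\frac12-\frac1q+O(q^{-2})$ and $\tau_q\to\frac12$.

\begin{proposition}\label{prop:explicit}
Every point of $\Gamma_q$ is the pair of slopes of an extremal potential.
\end{proposition}

\begin{proof}
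\emph{Step 1: contact on both circles.} Let $c=0$ if $q\le4$, and let $|c|\le\frac12\log(q/4)$ if $q\ge5$. Start with the potential
$$\tfrac12\log\frac{|X|^2+(q-1)|Y|^2}{q}\quad(q\le4),\qquad\log\max\{|Y|,e^c|Y'|\}\quad(q\ge5).$$
It equals $\log|X|$ on $T$ and $c+\log|X'|$ on $T'$. In the first case this holds because the potential is $M$-invariant. In the second it holds because $|Y'|\le2|Y|/\sqrt q$ on $T$, and symmetrically on $T'$. Let $U$ be its Poisson modification in each component of the complement of $T\cup T'$. Then (E2) and (E3) hold.

In the unit disc, $-u$ is the Green potential of a conjugation-invariant measure on $T'$. The Green function at $xe^{i\theta}$ with pole $ye^{i\phi}$ is $\gamma(\cos(\theta-\phi))$, where
$$\gamma(t)=\frac12\log\frac{1+x^2y^2-2xyt}{x^2+y^2-2xyt}$$
is convex and non-decreasing. Since $\cos\phi\le0$ on $T'$,
$$\gamma(\cos(\theta-\phi))+\gamma(\cos(\theta+\phi))\ge2\gamma(\cos\theta\cos\phi)\ge2\gamma(\cos\phi).$$
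Thus $u(z)\le u(|z|)$ for $|z|\le1$. The same argument applies in the coordinate $1/z$, and to $\widehat U-c$. This proves (E1).

\emph{Step 2: the slopes.} On $\Omega=\{|z|<1,\ |z'|<1\}$ the function $u$ is bounded and harmonic. Its boundary values are $0$ on $T$ and $c+\log(|1-z|/\sqrt q)$ on $T'$.

For $q\ge5$, the map $\zeta=(z+\rho)/(1+\rho z)$ sends $\Omega$ to the annulus $\rho<|\zeta|<1$. The value on the inner circle is $c+\frac12\log\rho+\log\big|\frac{1-\zeta}{1-\rho\zeta}\big|$. Hence
$$u=\Big(\frac12+\frac c{\log\rho}\Big)\log|\zeta|-\sum_{m\ge1}\frac{\rho^{2m}\,(|\zeta|^{-m}-|\zeta|^m)}{m(1+\rho^m)}\cos(m\arg\zeta).$$
At $z=1$ we have $d\zeta/dz=\frac{1-\rho}{1+\rho}$. Passing to $\widehat U-c$ changes the sign of $c$. So the slopes run through $\Gamma_q$ as $c$ varies.

For $q\le4$ the two slopes are equal. For $q=4$, the map $x+iy=2/(1+z)$ sends $\Omega$ to the strip $1<x<2$, with value $\frac12\log\frac{1+y^2}{4+y^2}$ on $x=2$. Hence
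$$u=-\int_0^\infty\frac{e^{-k}-e^{-2k}}k\,\frac{\sinh k(x-1)}{\sinh k}\cos ky\,dk,$$
and the slope is $\frac12\int_0^\infty(e^{-k}-e^{-2k})/\sinh k\,dk=1-\log2$.

For $q=2,3$, let $\vartheta=\pi/q$, so that $2\cos\vartheta=q-2$. Put $z=\sin(\zeta/2)/\sin(\vartheta-\zeta/2)$. Then $\Omega$ is the strip $0<\re\zeta<\vartheta$, and the value at $\zeta=iy$ is
$$\frac12\log\frac{\cosh y-\cos\vartheta}{\cosh y-\cos2\vartheta}=-\int_0^\infty\frac{\cosh(\pi-\vartheta)k-\cosh(\pi-2\vartheta)k}{k\sinh\pi k}\cos ky\,dk .$$
The harmonic extension multiplies the integrand by $\sinh k(\vartheta-\re\zeta)/\sinh k\vartheta$. So the slope is
$$\tan\frac\vartheta2\int_0^\infty\frac{\cosh(\pi-\vartheta)k-\cosh(\pi-2\vartheta)k}{\sinh\pi k\,\sinh\vartheta k}\,dk .$$
With $x=\vartheta k$, this becomes, respectively,
$$\frac1\pi\int_0^\infty\!\frac{dx}{(\cosh x+1)\cosh x}=\delta_2,\qquad\frac{\sqrt3}\pi\int_0^\infty\!\frac{dx}{(\cosh x+1)(2\cosh x-1)}=\delta_3.$$

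\emph{Step 3: the rest of $\Gamma_2$.} Let $q=2$, $0<\kappa<1$ and $t=\kappa^{-2}$. Define
$$h(y)=\sqrt{1-\frac1{t+y^2}},\qquad H(\omega)=\frac1\pi\int_{-\infty}^\infty\frac{\omega\,h(y)}{\omega^2+y^2}\,dy\quad(\re\omega>0).$$
Since $h$ is analytic on the extended real line, $H$ extends analytically across the extended imaginary axis. We have $H(\infty)=1$, and for $y>0$,
$$\re H(iy)=h(y),\qquad\im H(iy)=\frac y\pi\int_{-\infty}^\infty\frac{h(v)-h(y)}{v^2-y^2}\,dv>0.$$
On the upper half-plane put
$$\Psi(\xi)=\sqrt{\frac\xi{\xi+1}}\;H\big(\sqrt{\xi+t}\big),\qquad\varphi(\xi)=\re\int_0^\xi\Psi(v)\,\frac{dv}v.$$
Extend $\varphi$ continuously to $\CC$ by $\varphi(\bar\xi)=\varphi(\xi)$. The function $\Psi$ is real on $(0,\infty)$. Its boundary values at $\xi=-s<0$ are as follows.
\begin{itemize}
\item For $s<1$, $\Psi$ is a positive multiple of $i$. So $\varphi(-s)=0$.
\item For $1<s<t$, $\Psi$ is real and exceeds $1$, since $H\ge h(0)>\sqrt{1-1/s}$. So $\varphi(-s)-\log s$ increases.
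\item For $s>t$, $\re\Psi=1$ and $\im\Psi>0$. So $\varphi(-s)-\log s$ is constant.
\end{itemize}
The upward derivative of $\varphi$ at $-s$ is $\im\Psi/s\ge0$. Therefore $\varphi$ is subharmonic, and it is harmonic off $(-\infty,-t]\cup[-1,0]$. Also, $\varphi-\log|\xi|$ has a finite limit at infinity. With $\xi=(XY/X'Y')^2=4z^2/(1-z^2)^2$, we obtain a potential
$$U=\tfrac12\log|X'Y'|+\tfrac14\varphi(\xi)=\tfrac12\log|XY|+\tfrac14\big(\varphi(\xi)-\log|\xi|\big).$$
The preimage of $[-\infty,0]$ under $\xi$ is $T\cup T'$. We have $\xi=-1/\sin^2\theta$ at $z=e^{i\theta}$ and $\xi=-\sin^2\theta$ at $z'=e^{i\theta}$. So the list above gives (E2) and (E3).

Regard $u$ as a function of $z^2$ in the unit disc. It is the Poisson integral of a function that is non-increasing in $|\arg z^2|$, minus the Green potential of a measure on $[-1,0]$. Hence $u(z)\le u(|z|)$ there. Since $U(X,Y)=U(Y,X)$, the potential $U$ is peaked. The same argument applies to $\widehat U$.

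Finally, substitute $y=\kappa^{-1}\cot\phi$ in the integral defining $H$. This gives $1-\Psi\sim\theta_1/\sqrt\xi$ as $\xi\to+\infty$ and $\Psi\sim\theta_0\sqrt\xi$ as $\xi\to0^+$, where
\begin{align*}
\theta_1&=\frac1\pi\int_{-\infty}^\infty(1-h(y))\,dy=\frac{2\kappa}\pi\int_0^{\pi/2}\frac{d\phi}{1+\sqrt{1-\kappa^2\sin^2\phi}},\\
\theta_0&=H(1/\kappa)=\frac2\pi\int_0^{\pi/2}\sqrt{1-\kappa^2\sin^2\phi}\,d\phi.
\end{align*}
We have $\xi\sim(1-z)^{-2}$ near $z=1$ and $\xi\sim(1-z')^2$ near $z'=1$. So the slopes are $(\frac{1-\theta_1}2,\frac{1-\theta_0}2)$, which is~\eqref{eq:curve}. The potential $\widehat U$ gives the reflected point.
\end{proof}

\section{Applications}\label{sec:appl}

We now translate the preceding results into bounds for codes and schemes.

\subsection{A Bound for the Sum of the Localities}

\begin{theorem}\label{thm:sum}
Every $(s,t,N)_q$ scheme with $1\le s<t\le N-1$ satisfies
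$$g+2\log_qg+4\ge\frac{N+2}q.$$
Every proper coordinate $j$ of a code $\mC\le\F_q^n$ with $r_j(\mC),r_j(\mC^\perp)\ge2$ satisfies
$$r_j(\mC)+r_j(\mC^\perp)\le\Big(1-\frac1q\Big)(n+1)+2\log_qn+4.$$
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:pair} and Proposition~\ref{prop:finite}. For a code, the parameter $g$ is $n+1-r_j(\mC)-r_j(\mC^\perp)\le n$.
\end{proof}

\begin{remark}
The main terms are sharp for every prime power $q$ and every $N=n-1\ge4$. Take a generator matrix whose $j$th column is $(0,1)^\top$ and whose other columns are the vectors $(1,x)^\top$, $x\in\F_q$, repeated as evenly as possible. Then $r_j(\mC)=2$ and $r_j(\mC^\perp)=N-\lceil N/q\rceil$. Take the uniform distributions on the codewords with $x_j=0$ and with $x_j=1$, and delete coordinate $j$. This is a scheme with $s=1$ and $g=\lceil N/q\rceil$. The single parity-check code shows that locality $1$ must be excluded.
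\end{remark}

\subsection{The LP Bound for the Two Localities}

Let $K_q$ be the convex hull of $\Gamma_q$ and the points $(0,1-1/q)$ and $(1-1/q,0)$.

\begin{theorem}\label{thm:main}
Fix $q$ and $\eps>0$. The following hold for all large $n$ and $N$.
\begin{enumerate}
\item For every proper coordinate $j$ of a code $\mC\le\F_q^n$ and every $(\alpha,\beta)\in K_q$,
$$r_j(\mC^\perp)\le(\alpha+\eps)n\quad\text{or}\quad r_j(\mC)\le(\beta+\eps)n.$$
In particular, $\min\{r_j(\mC),r_j(\mC^\perp)\}\le(\delta_q+\eps)n$.
\item For every $(s,t,N)_q$ scheme and every $(\alpha,\beta)\in K_q$,
$$N-t\le(\alpha+\eps)N\quad\text{or}\quad s\le(\beta+\eps)N.$$
\item For every $(\alpha,\beta)\in\Gamma_q$, the identities of Theorem~\ref{thm:mw} for length $n$ have a real solution $|\mC|>0$, $A,B,A^\perp,B^\perp\succeq0$ with $A_0=A_0^\perp=1$, $B\ne0$, $B^\perp\neq0$, and
$$B_w=0\ \text{ for }w<(\alpha-\eps)n,\qquad B^\perp_w=0\ \text{ for }w<(\beta-\eps)n.$$
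\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:explicit}, Theorem~\ref{thm:forms} and convexity, we have $K_q\subseteq\Lambda_q$. So (1) and (2) follow from Lemma~\ref{lem:pair} and Theorem~\ref{thm:cert}.

For (3), it suffices to treat the finitely many points of an $\eps/2$-net of $\Gamma_q$. Their coordinates are positive. Let $W$ be given by Theorem~\ref{thm:feas}, applied with a sufficiently small error parameter. Put $|\mC|=W(1,1)$ and $W^\perp=q^{n/2}\widehat W/|\mC|$, so that $W_0^\perp=1$. Define $A=\partial_XW/n$ and $B=\partial_YW/(n(q-1))$, and define $A^\perp,B^\perp$ from $W^\perp$ in the same way. The chain rule gives both identities, and the signs and vanishing coefficients are inherited from $W$ and $W^\perp$. If $B=0$ then $W=X^n$, which contradicts $\widehat W_1=0$. Likewise $B^\perp\neq0$.
\end{proof}

Table~\ref{tab} compares the resulting bounds on the smaller of the two localities.

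\begin{table}[h]
\caption{Asymptotic upper bounds on $\min\{r_j(\mC),r_j(\mC^\perp)\}/n$.}\label{tab}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & Theorem~\ref{thm:known} & Theorem~\ref{thm:sum} & Theorem~\ref{thm:main}\\
\hline\hline
2 & 0.3333 & 0.2500 & 0.1817\\ \hline
3 & 0.4000 & 0.3333 & 0.2607\\ \hline
4 & 0.4286 & 0.3750 & 0.3069\\ \hline
5 & 0.4444 & 0.4000 & 0.3377\\ \hline
8 & 0.4667 & 0.4375 & 0.3903\\ \hline
16 & 0.4839 & 0.4688 & 0.4414\\ \hline
\end{tabular}
\end{table}

\begin{corollary}
Fix $q$ and let $N\to\infty$. An $(s,t,N)_q$ scheme with $s+t=N$ has $g\ge(1-2\delta_q-o(1))N$. For $q\ge5$, the same holds whenever $\big|\frac{s+t}{2N}-\frac12\big|\le\tau_q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(2) to $(\delta_q-\tau,\delta_q+\tau)$ with $\tau=\frac{s+t}{2N}-\frac12$. Each of the two alternatives says that $g\ge(1-2\delta_q-2\eps)N$.
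\end{proof}

For one-bit shares the constant $1-2\delta_q$ is $2/\pi$, and for large $q$ it is $2/q+O(q^{-2})$. When $s+t=N$, Theorem~\ref{thm:known} gives $1/3$ and $1/(2q-1)$, respectively.

\begin{corollary}
Fix $q$, $(\alpha,\beta)\in K_q$ and $\eps>0$. For large $n$, every non-zero code $\mC\le\F_q^n$ of minimum distance at least $(\alpha+\eps)n$ has locality at most $(\beta+\eps)n$, and $\mC^\perp$ has covering radius at most $(\beta+\eps)n$.
\end{corollary}

\begin{proof}
A coordinate that is not identically zero is proper and has $r_j(\mC^\perp)\ge(\alpha+\eps)n-1$. So the first claim follows from Theorem~\ref{thm:main}(1) with $\eps/2$.

Let $d$ be the minimum distance of $\mC$ and $R$ the covering radius of $\mC^\perp$. The uniform distributions on $\mC^\perp$ and on a coset of minimum weight $R$ form a $(d-1,n-R+1,n)_q$ scheme. Now use Theorem~\ref{thm:main}(2) and the symmetry of $K_q$.
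\end{proof}

For example, a binary linear code of relative dual distance $0.1817$ has relative covering radius at most $0.1817+o(1)$. Tiet\"av\"ainen's bound~\cite{tiet} gives about $0.2126$ at this point; see~\cite{ab} for earlier improvements of that bound for linear codes.

\section{Discussion and Future Work}

We have shown that the refined weight distribution of a single coordinate forces a trade-off between its locality in a code and in the dual, with no assumption on dimension or minimum distance. For the sum of the two localities, the leading term is exact. For the finer trade-off, we have found the limit of the LP method, in full for binary codes and in the range of Notation~\ref{not:gamma} for other alphabets.

Two questions remain open. The first is to complete the curve for $q\ge3$. The second is to decide how close actual codes can come to it. Random binary codes of rate $1/2$ have both localities near $0.110\,n$, against our bound of $0.182\,n$. By Theorem~\ref{thm:main}(3), a better upper bound must use more than the refined MacWilliams identities and non-negativity.

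\end{document}
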